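# Minimax Regret Treatment Choice with Many Covariate Values: How Much Pooling Is Possible?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stoye (2009) showed that, absent cross-covariate restrictions, minimax regret is achieved by analyzing every covariate value separately. This paper asks how much better any other exactly minimax regret rule can do at a given state. I consider binary outcomes, $K$ equally likely covariate values, and a random sample of size $N$ with treatments assigned by coin toss. There are three findings. (i) Below an explicit threshold $K^*\approx1.366N$, minimax regret rules can pool information only to break ties. (ii) If $K/N$ stays above and away from this threshold and $K=o(N^2)$, any procedure that leaves about $\sqrt N$ observations unused can be asymptotically matched by an exactly minimax regret rule, at all states bounded away from the noiseless ones. (iii) If $K/N^2\to\infty$, no minimax regret rule asymptotically beats a coin toss at states where the two success probabilities sum to one. Apart from stated boundary cases, I compute the limit of the best attainable regret for every fixed population and construct rules that attain it.

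**Keywords:** Finite sample theory, minimax regret, treatment choice, covariates, compound decisions.

**JEL classification code:** C44.

## 1 Introduction

This paper studies the set of all minimax regret rules for choosing between two treatments when outcomes may depend arbitrarily on a covariate. The problem goes back to Manski (2004). Stoye (2009, proposition 3) found an exact solution, which never uses an observation with one covariate value to treat subjects with another. As the number of values grows, this separate rule approaches a coin toss.

That result exhibits one solution and leaves open how far other solutions can improve on it. Stoye's paper contains evidence in both directions. With two covariate values, every solution agrees with the separate rule up to ties, and even breaking ties by the other group's result fails (his example 1). With a continuous covariate, ignoring the covariate altogether is minimax (the remark after his proposition 4).

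Later work obtains pooling by restricting the state space (Stoye 2012). Without such restrictions, separate rules have also been shown to be minimax in classification (Kontorovich and Pinelis 2019) and with many weak Gaussian signals (Koch et al. 2026). An older literature improves performance at selected states by giving up exact minimaxity, either by a bounded amount (Hodges and Lehmann 1952) or by a vanishing one (Robbins 1951, Hannan and Robbins 1955). I keep both the unrestricted state space and exact finite sample minimaxity. To my knowledge, the best regret attainable under these two requirements has not been determined.

The answer is not monotone in the number $K$ of covariate values. Separation is compulsory, up to ties, until $K$ reaches about $1.366N$. Beyond that point, the criterion abruptly becomes almost vacuous: nearly any procedure can be turned into an exact solution at little cost. At $K$ of order $N^2$ the criterion binds again, and on an important class of states it eventually forces the performance of a coin toss.

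Section 2 sets up the problem. Section 3 gives finite sample results, and section 4 finds the sharp limits. Section 5 concludes. Proofs are in the appendix.

## 2 Setting the Stage

### 2.1 The Decision Problem

The covariate $X$ is uniform on $\{1,\dots,K\}$, where $K\ge2$. Its values are called *cells*. A state $s=(\mu_{0x},\mu_{1x})_x\in[0,1]^{2K}$ lists the success probabilities of treatments 0 and 1 in every cell. The sample consists of $N$ independent draws of $(X,T,Y)$. Here $T\in\{0,1\}$ is a fair coin independent of $X$, and $Y\in\{0,1\}$ has conditional mean $\mu_{TX}$.

Write $\langle u,w\rangle=K^{-1}\sum_xu_xw_x$ and $\|u\|=K^{-1}\sum_x|u_x|$. Define the treatment effect and the *noise level* by
$$\tau_x=\mu_{1x}-\mu_{0x},\qquad v=1-\langle\tau,\tau\rangle .$$
A state is *noiseless* if $v=0$. It is *balanced* if $\mu_{0x}+\mu_{1x}=1$ for all $x$. Noiseless states are balanced.

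A rule $\delta$ maps the sample to probabilities $\delta_x$ of assigning treatment 1. It is convenient to work with the action $a=2\delta-1\in[-1,1]^K$. Regret, the expected shortfall from the best assignment, is
$$R(\delta,s)=\tfrac12\big(\|\tau\|-\mathbb E\langle\tau,a\rangle\big).\tag{1}$$
A coin toss has regret $\|\tau\|/2$. Rules may use auxiliary randomization, since averaging it out leaves (1) unchanged.

Let $V=\min_\delta\max_sR(\delta,s)$. I call a rule *minimax* only if its maximal regret equals $V$ exactly. The object of interest is
$$\underline R(s)=\min\{R(\delta,s):\delta\text{ is minimax}\}.$$

The restriction to binary outcomes is mostly for convenience. After the binary randomization of Schlag (2006) and Stoye (2009, proposition 2), the rules constructed below are minimax for outcomes in $[0,1]$. The lower bounds continue to hold at the binary states of that larger problem.

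### 2.2 The Game Theoretic Approach

Call $Z=(2T-1)(2Y-1)$ an observation's *vote*. It satisfies $\mathbb E(Z\mid X=x)=\tau_x$. Let $I_x$ be the sum of the votes in cell $x$. The separate rule $\delta^*$ takes the action $a_x^*=\operatorname{sgn}I_x$, where $\operatorname{sgn}0=0$.

Let $p_n$ be the probability that a given cell receives $n$ observations. Let $e_n(t)$ be the probability that $n$ independent votes with mean $t$ have a negative sum, counting ties by one half. Then
$$R(\delta^*,s)=\frac1K\sum_xf(|\tau_x|),\qquad f(t)=t\sum_np_ne_n(t).$$
Let $\Delta$ maximize $f$ on $[0,1]$. Consider the prior on balanced states that sets $\tau_x=\pm\Delta$ with independent fair signs. The rule $\delta^*$ is Bayes against this prior and attains its maximal regret on the prior's support. Hence $\delta^*$ is minimax and $V=f(\Delta)$. This is Stoye's argument (2009, proposition 3 and footnote 12).

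Two standard consequences will be used. Every minimax rule is Bayes against this prior, and every minimax rule has regret exactly $V$ at each state in its support.

## 3 Pooling in Finite Samples

### 3.1 When Separation Is Compulsory

Define
$$\kappa=p_0-p_1-p_2,\qquad K^*=1+\frac{N+\sqrt{3N^2-2N}}2 .$$
Since $\kappa/p_0=1-\frac N{K-1}-\frac{N(N-1)}{2(K-1)^2}$, the sign of $\kappa$ is that of $K-K^*$.

**Proposition 1**

*(i) If $K<K^*$, every minimax rule sets $a_x=\operatorname{sgn}I_x$ whenever $I_x\ne0$.*

*(ii) If $K>K^*$, then $\Delta=1$, $V=p_0/2$, and in every state*
$$R(\delta^*,s)\le V-\kappa v/4.\tag{2}$$

Part (i) is Stoye's near uniqueness argument. The point of the proposition is to locate where that argument stops working. Above $K^*$, the least favorable prior contains only noiseless states. Call two observations a *conflict* if they share a cell and have opposite votes. A conflict refutes the prior, so being Bayes imposes no restriction once one is seen.

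### 3.2 When Almost Anything Is Permitted

This freedom can be used without raising maximal regret. Hold out $M\ge1$ observations, leaving $n=N-M\ge2$. From those $n$ observations, compute:

- the action $g\in[-1,1]^K$ of an arbitrary rule $\delta^g$;
- the action $a^\circ$ of the separate rule;
- the number $C$ of conflicting pairs, and $\hat v=4KC/(n(n-1))$.

Let $H$ be the average of $Z_i(g_{X_i}-a^\circ_{X_i})$ over the holdout sample, and put
$$r=\frac2{\sqrt M}+\frac{2M}K .$$
The rule $\delta^{sw}$ switches to $g$ in all cells if $\hat v\ge2r/\kappa$ and $H>0$. Otherwise it agrees with $\delta^*$.

**Proposition 2** *Let $K>K^*$. For every $\delta^g$, the rule $\delta^{sw}$ is minimax. In every state with $v\ge4r/\kappa$,*
$$R(\delta^{sw},s)\le R(\delta^g,s)+\frac r2+\frac{32K}{n(n-1)v}.$$

Suppose that $M=\lfloor\sqrt N\rfloor$, $\liminf K/N>(1+\sqrt3)/2$, and $K=o(N^2)$. Then $r/\kappa\to0$, and the last two terms vanish uniformly over states with $v$ bounded away from zero. The rule $\delta^g$ may ignore the covariate, smooth over it, or come from a Bayesian model. In each case, an exactly minimax rule asymptotically does at least as well at these states.

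The intuition is that $\hat v$ is unbiased for $v$. The probability of switching is therefore at most proportional to the slack in (2), while the holdout sample limits the damage a switch can do. Estimating a quadratic functional from coincidences is familiar from property testing (Goldreich and Ron 2000).

### 3.3 When Every Minimax Rule Fails

The requirement $K=o(N^2)$ cannot be removed.

**Proposition 3** *Let $K>K^*$. For every minimax rule $\delta$ and every balanced state $s$,*
$$R(\delta,s)\ge\frac{\|\tau\|}2\left(1-\frac{N(N+1)}{2K}\right).$$

For example, let the success probabilities be $0.1$ and $0.9$ in every cell, and let $N=1000$. If the data set contains 30 independent and irrelevant fair binary covariates, then $K=2^{30}$. Every minimax rule then incurs more than 99.9 percent of the regret of a coin toss. Thus the minimaxity of complete pooling under a continuous covariate is not approached as $K\to\infty$ with $N$ fixed.

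The proof combines a likelihood comparison with the averaging argument behind the no free lunch theorems (Schaffer 1994, Wolpert 1996).

## 4 Pooling in Large Samples

To obtain sharp limits, fix a *population*, meaning a pair of measurable functions $\mu_0,\mu_1:[0,1]\to[0,1]$. Write $\tau=\mu_1-\mu_0$. Averaging over $K$ equal intervals yields a state $s_K$. The population is balanced if $\mu_0+\mu_1=1$ almost everywhere. Populations serve only to evaluate rules. Minimaxity still refers to all of $[0,1]^{2K}$.

Two limiting objects are needed. First, let $S_{\lambda,t}$ be the difference of independent Poisson variables with means $\lambda(1+t)/2$ and $\lambda(1-t)/2$. Put
$$f_\lambda(t)=t\left[\Pr(S_{\lambda,t}<0)+\tfrac12\Pr(S_{\lambda,t}=0)\right].$$
For $\lambda>\sqrt3-1$, the appendix shows that $f_\lambda$ has a unique maximizer $\Delta_\lambda\in(0,1)$.

Second, let $J$ be Poisson with mean $c$. Independently, let $(U_j,W_j)$ be i.i.d., with $U_j$ uniform on $[0,1]$ and $W_j=\pm1$ having conditional mean $\tau(U_j)$. Put
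$$L_c=\prod_{j=1}^J\frac{1+\tau(U_j)W_j}2 .$$
For a random variable $L\in[0,1]$, let $\beta(L)$ be the integral of its quantile function over $[0,1/2]$.

**Proposition 4** *Let $N\to\infty$, $N/K\to\lambda\in[0,\infty)$, and $N^2/(2K)\to c\in[0,\infty]$.*

*(i) If $\lambda>\sqrt3-1$ and $|\tau|$ is not almost everywhere equal to $\Delta_\lambda$, then*
$$\underline R(s_K)\to\int_0^1|\tau(u)|\Pr\big(S_{\lambda,|\tau(u)|}<0\big)\,du .$$

*(ii) If $\lambda<\sqrt3-1$, $c=\infty$, and $|\tau|$ is not almost everywhere equal to 1, then $\underline R(s_K)\to0$.*

*(iii) If $c<\infty$, then*
$$\underline R(s_K)\to\begin{cases}\beta(L_c)\int_0^1|\tau|&\text{if the population is balanced,}\\0&\text{otherwise.}\end{cases}$$

*In each case, one sequence of minimax rules attains the limit for all populations covered.*

If $c\le\log2$, then $\Pr(L_c=1)\ge1/2$, and therefore
$$\beta(L_c)=\mathbb EL_c-\tfrac12=\exp\Big(-\frac c2\int_0^1(1-\tau^2)\Big)-\tfrac12 .$$
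Table 1 illustrates the proposition for an irrelevant covariate.

| | $N/K=2$ | $N/K=1$ | $N/K=.75$ | $N/K=.70$ | $N\ll K\ll N^2$ | $K=N^2$ | $K\gg N^2$ |
|---|---|---|---|---|---|---|---|
| Separate rule | .079 | .087 | .089 | .090 | .100 | .100 | .100 |
| Best minimax rule | .049 | .040 | .035 | 0 | 0 | .057 | .100 |

Table 1: Limiting regret when $(\mu_0,\mu_1)\equiv(0.4,0.6)$. A coin toss has regret .100.

The separate rule deteriorates smoothly. The best minimax rule's regret jumps to zero at $N/K=\sqrt3-1$ and later climbs back to that of a coin toss.

Part (i) says that asymptotically all ties can be broken correctly, in contrast with Stoye's example for two cells. The populations excluded from (i) and (ii) are those with least favorable effect sizes. In (ii), some exclusion is necessary, because every minimax rule has regret $V$ when $\tau\equiv1$.

## 5 Concluding Remarks

Whether minimax regret demands separate inference depends on the number of covariate values. It does so up to ties below $K^*$. It demands almost nothing between $K^*$ and the order $N^2$, and it prevents learning at balanced states beyond that order.

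The middle range reflects a feature that Stoye criticized, namely that the least favorable prior is dogmatic. Here the prior is so dogmatic that typical data refute it. The construction consequently relies on noiseless states being in the state space, as they are in his model.

The rules constructed here measure what the criterion permits. I do not claim that they dominate $\delta^*$, and the rule for proposition 4(iii) sometimes acts deliberately against the evidence. I have not treated the boundary $\lambda=\sqrt3-1$, the excluded populations in general, unequal cell probabilities, or stratified designs.

## A Proofs

Write $y^-=\max\{-y,0\}$. Two given observations conflict with probability $v/(2K)$.

### Proposition 1

Direct computation gives
$$e_0=\tfrac12,\qquad e_1=e_2=\tfrac{1-t}2,\qquad e_3=\tfrac{(1-t)^2(2+t)}4 .$$
Also $0\le e_n\le e_3$ for $n\ge3$, because $e_n$ is the Bayes error for distinguishing means $t$ and $-t$ from $n$ votes. Hence $f(1)=p_0/2$ and $f'(1)=\kappa/2$.

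**(i)** If $\kappa<0$, then $0<\Delta<1$. Every sample has positive probability under the least favorable prior. The posterior odds of $\tau_x>0$ are $((1+\Delta)/(1-\Delta))^{I_x}$, which determines the Bayes action whenever $I_x\ne0$.

**(ii)** If $\kappa>0$, then $p_1<p_0$. So $p_{n+1}/p_n\le(p_1/p_0)/(n+1)\le1/3$ for $2\le n\le N$, and $q\equiv\sum_{n\ge3}p_n\le p_2/2$. Therefore
$$f(1)-f(t)\ge\frac{1-t}2\left[\kappa+(1-t)\Big(p_1+p_2-q\,\frac{t(2+t)}2\Big)\right]\ge\frac{\kappa(1-t)}2\ge\frac{\kappa(1-t^2)}4 .$$
Averaging over cells gives (2).

### Proposition 2

**A holdout inequality.** Let $b\in[-2,2]^K$ be computed without the holdout sample, and let $H$ be the holdout average of $Z_ib_{X_i}$. Let $b'$ differ from $b$ only in cells containing a holdout observation, and there by at most 2. Given the other data, $H$ has mean $\langle\tau,b\rangle$ and variance at most $4/M$. Thus
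$$\mathbb E\big(|H-\langle\tau,b'\rangle|\ \big|\ \text{other data}\big)\le r.\tag{3}$$
Apply this with $b=g-a^\circ$ and $b'=g-a^*$.

**Minimaxity.** If $H>0$, then $-\langle\tau,b'\rangle\le|H-\langle\tau,b'\rangle|$. The statistic $\hat v$ does not use the holdout sample and has mean $v$. By (1), (3), and Markov's inequality,
$$R(\delta^{sw},s)-R(\delta^*,s)\le\frac r2\Pr(\hat v\ge2r/\kappa)\le\frac{\kappa v}4 .$$
By (2), $\delta^{sw}$ is minimax.

**The regret bound.** Relative to $g$, the realized loss is at most 1 when $\hat v<2r/\kappa$. Otherwise a loss arises only if $H\le0$, and it is then at most $|H-\langle\tau,b'\rangle|/2$. Hence
$$R(\delta^{sw},s)\le R(\delta^g,s)+r/2+\Pr(\hat v<2r/\kappa).$$
Two pairs that share one observation both conflict with probability $v/(4K^2)$, and disjoint pairs are independent. Since $\mathbb EC=n(n-1)v/(4K)$ and $K>N$,
$$\operatorname{Var}C\le\mathbb EC+n(n-1)(n-2)\frac v{4K^2}\le2\,\mathbb EC .$$
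If $v\ge4r/\kappa$, Chebyshev's inequality gives $\Pr(\hat v<2r/\kappa)\le\Pr(C<\mathbb EC/2)\le8/\mathbb EC$, as required.

### Proposition 3

The least favorable prior is uniform on the noiseless states, whose effect vectors are $\theta\in\{-1,1\}^K$. A minimax rule is Bayes against it. So on samples without conflicts, the rule follows the votes in all sampled cells. Its regret at each $\theta$ is exactly $p_0/2$, which means that
$$\mathbb E_\theta\sum_{x\text{ unsampled}}\theta_xa_x=0\quad\text{for every }\theta.\tag{4}$$

Fix a balanced state with $\|\tau\|>0$, and let $P$ be its sampling distribution. Let $Q$ be the distribution of the sample when the state is noiseless and the $\theta_x$ are drawn independently with means $\tau_x$. Define
$$G=\frac1K\sum_{x\text{ unsampled}}\tau_xa_x,\qquad\varphi=\frac12\Big(1-\frac G{\|\tau\|}\Big)\in[0,1].$$
Under $Q$, an unsampled $\theta_x$ has conditional mean $\tau_x$ given the data. Thus (4) implies $\mathbb E_QG=0$, that is, $\mathbb E_Q\varphi=1/2$.

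In balanced states, $T$ is independent of $(X,Z)$. On the support of $Q$, the likelihood ratio of $P$ to $Q$ is therefore
$$L=\prod_{x\text{ sampled}}\Big(\frac{1+\tau_xW_x}2\Big)^{N_x-1}\le1,$$
where $N_x$ counts the observations in cell $x$ and $W_x$ is their common vote.

Sampled cells contribute at most $(1-p_0)\|\tau\|\le N\|\tau\|/K$ to $\mathbb E_P\langle\tau,a\rangle$. By (1),
$$R(\delta,s)\ge\|\tau\|\Big(\mathbb E_P\varphi-\frac N{2K}\Big)\ge\|\tau\|\Big(\mathbb E_Q(L\varphi)-\frac N{2K}\Big).\tag{5}$$
Finally,
$$\mathbb E_Q(L\varphi)\ge\tfrac12-\mathbb E_Q(1-L)=\tfrac12-P(\text{some conflict})\ge\tfrac12-\frac{N(N-1)}{4K}.$$
Substituting into (5) proves the claim.

### Proposition 4

**Preliminaries.** Assume $\int|\tau|>0$, since otherwise all rules have zero regret. Set $M=\lfloor\sqrt N\rfloor$, so that $r=O(M^{-1/2})$. It suffices to construct rules that are minimax for all large $N$, because $\delta^*$ can be used before then.

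From the first $M$ observations, form an estimate $\hat\tau$ by averaging votes within $\lceil M^{1/3}\rceil$ nearly equal groups of consecutive cells. Use zero for an empty group. Interval averages of $\tau$ converge to $\tau$ in $L^1$ as the mesh vanishes, and the expected number of observations per group diverges. Hence, along any population,
$$\mathbb E\|\hat\tau-\tau\|\to0 .$$
Put $g=\operatorname{sgn}\hat\tau$. Since $0\le|\tau_x|-\tau_xg_x\le2|\hat\tau_x-\tau_x|$, the regret of $g$ vanishes. The next $M$ observations form the holdout sample.

Parts (i) and (iii) use the following device. Take independent signs $O_1,\dots,O_k$, where $k\le M$, and a reference mean $m_0\in[0,1/2]$. Let
$$A=\Big\{\max_{l\le k}\Big|\sum_{j\le l}(O_j-m_0)\Big|\ge M^{7/8}\Big\}.$$
Let $\pi$ be the probability of $A$ when every mean equals $m_0$. The maximal form of Hoeffding's (1963) inequality gives $\pi\le\bar\pi\equiv2\exp(-M^{3/4}/2)$. Call $(\mathbb I_A-\pi)/(1-\pi)$ the *gate* of the sequence. For large $M$ it lies in $[-2\bar\pi,1]$.

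**Lemma** *Let $\gamma$ be the product of the gates of two sequences, and let $|\Xi|\le2$. Suppose that, conditionally on some σ-field that determines the lengths of the sequences, all signs and $\Xi$ are independent and the signs have means $m_j$. Suppose also that, for numbers $D\ge0$ and $C_0$,*
$$\mathbb E\prod_j\big(1+\tfrac43(m_j-m_0)^2\big)\le(1+2D)^{2M},\qquad\mathbb E\,\Xi^-\le C_0M^{-1/2},$$
*where the product covers both sequences. Then $\mathbb E(\gamma\Xi)\ge-\eta_MD$, where $\eta_M\to0$ depends only on $M$ and $C_0$.*

*Proof.* Under the reference distribution, a gate has mean zero and variance at most $2\bar\pi$. The likelihood ratio of one sequence has second moment $\prod_j(1+(m_j-m_0)^2/(1-m_0^2))$. By Cauchy–Schwarz, the squared conditional mean of either gate is at most
$$2\bar\pi\Big[\prod_j\big(1+\tfrac43(m_j-m_0)^2\big)-1\Big],$$
with the product extended over both sequences. Conditional independence then gives
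$$|\mathbb E(\gamma\Xi)|\le4\bar\pi\,(e^{4MD}-1).$$
If $D\le M^{-1/4}/16$, this is at most $32Me^{-M^{3/4}/4}D$. Otherwise, use $\gamma\Xi\ge-\Xi^--4\bar\pi$ to obtain
$$\mathbb E(\gamma\Xi)\ge-16M^{1/4}\big(C_0M^{-1/2}+4\bar\pi\big)D.\qquad\square$$

**(i)** Here $\kappa\to e^{-\lambda}(1-\lambda-\lambda^2/2)<0$. By proposition 1(i), for large $N$ every minimax rule has regret at least $K^{-1}\sum_x|\tau_x|\Pr(\tau_xI_x<0)$. By Poisson approximation, this converges to the stated integral. It remains to attain it.

*Step 1: The separate rule has quadratic slack.* Write $f_\lambda(t)=te(t)$ and $y=\lambda^2(1-t^2)/4$. Differentiating the Poisson probabilities gives
$$-e'(t)=\frac\lambda4\big[2\Pr(S_{\lambda,t}=0)+\Pr(|S_{\lambda,t}|=1)\big]=\frac\lambda4e^{-\lambda}F(y),$$
where
$$F(y)=\sum_{j\ge0}\alpha_j\frac{y^j}{j!},\qquad\alpha_j=\frac{2j+2+\lambda}{(j+1)!}.$$
The ratio $\alpha_{j+1}/\alpha_j$ decreases in $j$. The function $F'/F$ is the average of these ratios under weights proportional to $\alpha_jy^j/j!$, so it decreases in $y$. In the identity
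$$f_\lambda''(t)=e'(t)\Big[2-\frac{\lambda^2t^2}2\,\frac{F'(y)}{F(y)}\Big],$$
the bracket therefore decreases strictly in $t$. Thus $f_\lambda'$ first decreases and then possibly increases.

Now $f_\lambda'(0)=1/2$ and $f_\lambda'(1)=e^{-\lambda}(1-\lambda-\lambda^2/2)/2<0$. It follows that $f_\lambda'$ has exactly one zero $\Delta_\lambda$, and that $f_\lambda''(\Delta_\lambda)<0$.

Because $|e_n'|\le n$, $|e_n''|\le n^2$, and $p_n\le(N/K)^n/n!$, dominated convergence gives $f\to f_\lambda$ in $C^2[0,1]$. Hence $\Delta\to\Delta_\lambda$, and there is $c_0>0$ such that $f(\Delta)-f(t)\ge c_0(t-\Delta)^2$ for all $t$ and all large $N$. In every state, therefore,
$$R(\delta^*,s)\le V-c_0D,\qquad D\equiv\frac1K\sum_x(|\tau_x|-\Delta)^2.\tag{6}$$

*Step 2: The rule.* Draw two disjoint sets of $M$ cells uniformly at random, and let $B$ be their union. For each cell in $B$ with at least two observations, generate a sign whose mean is half the product of that cell's first two votes. Given $B$ and the covariates, this sign has mean $\tau_x^2/2$. Order each set's signs by cell, use $m_0=\Delta^2/2$, and let $\gamma$ be the product of the two gates.

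Compute $g$ after replacing all votes from cells in $B$ by zero. This affects a vanishing fraction of cells and so preserves consistency. Let
$$b_x'=g_x\,\mathbb I\{x\notin B,\ I_x=0\}.$$
Define $b$ in the same way, but with ties determined without the holdout sample. Form $H$ from $b$ as in (3), and take the action
$$a=a^*+\gamma\,\mathbb I\{H>0\}\,b'.$$
This is feasible because $b'$ vanishes wherever $a^*\ne0$.

*Step 3: Minimaxity.* The rule's regret is $R(\delta^*,s)-\mathbb E(\gamma\Xi)/2$, where $\Xi=\mathbb I\{H>0\}\langle\tau,b'\rangle$. Apply the lemma conditionally on $B$ and all covariates. Its hypotheses hold for the following reasons:

- $\Xi$ uses no votes from $B$, which gives the required independence.
- $\mathbb E\,\Xi^-\le r$ by (3).
- $\frac43(\tau_x^2/2-\Delta^2/2)^2\le2(|\tau_x|-\Delta)^2$. By Maclaurin's inequality, the expected product of $1+2(|\tau_x|-\Delta)^2$ over a random set of $2M$ cells is at most $(1+2D)^{2M}$.

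By (6), regret is at most $V-(c_0-\eta_M/2)D$. For large $N$, this is at most $V$ in all states simultaneously.

*Step 4: The limit.* For a population covered by (i), there is $u$ with $\int_0^u(\tau^2-\Delta_\lambda^2)\ne0$. In either sequence, take the centered sum of the signs from cells to the left of $u$. By Chebyshev's inequality, this sum divided by $M$ converges in probability to
$$\tfrac12\big(1-e^{-\lambda}-\lambda e^{-\lambda}\big)\int_0^u(\tau^2-\Delta_\lambda^2)\ne0 .$$
Hence $\Pr(\gamma=1)\to1$.

Changing one observation changes $K^{-1}\sum_x|\tau_x|\mathbb I\{I_x=0\}$ by at most $2/K$, so its variance vanishes. Together with consistency of $g$, this shows that
$$\langle\tau,b'\rangle\to\int|\tau|\Pr(S_{\lambda,|\tau|}=0)>0$$
in probability. By (3), $\Pr(H>0)\to1$. Subtracting half of the last integral from $\lim R(\delta^*,s_K)=\int f_\lambda(|\tau|)$ gives the claim.

**(ii)** Here $\kappa$ and $v$ have positive limits, while $r\to0$ and $K/N^2\to0$. Apply proposition 2 with the action $g$ from the preliminaries.

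**(iii)** Here $\kappa\to1$ and $N/K=O(1/N)$. By the Neyman–Pearson lemma,
$$\beta(L)=\min\{\mathbb E(L\varphi):0\le\varphi\le1,\ \mathbb E\varphi=1/2\}.$$
In particular, $|\beta(L)-\beta(L')|\le\mathbb E|L-L'|$. The quantile formula also shows that $\beta$ is continuous under convergence in distribution.

*Step 1: The lower bound.* For unbalanced populations there is nothing to prove. For balanced ones, (5) gives
$$\underline R(s_K)\ge\|\tau\|\big(\beta(L)-N/(2K)\big),$$
with $L$ distributed under $Q$. As in the birthday problem, the number of cells sampled twice converges to a Poisson variable with mean $c$. The probability that some cell is sampled three times vanishes. The repeated cells are uniformly located, and their first votes are independent with means $\tau_x$. Thus $L$ converges in distribution to $L_c$, which proves the lower bound.

*Step 2: A use of the data with zero expected gain.* Let $H$ be the holdout average of $Z_ig_{X_i}$, and put
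$$h=g\,\mathbb I\{H>0\},\qquad\Gamma=\frac1K\sum_{x\text{ unsampled}}\tau_xh_x .$$
In every state, using (3),
$$\Gamma^-\le\langle\tau,h\rangle^-+N/K,\qquad\mathbb E\langle\tau,h\rangle^-\le r.\tag{7}$$
Along a population, $\Gamma\to\int|\tau|$ in probability.

Let $\sigma$ be the partition of $\{1,\dots,N\}$ that groups observations from the same cell. Number its $|\sigma|$ blocks in order of first appearance. Let $\xi_j$ be the cell of block $j$, and let $W_j$ be its first vote. Extend this list through the unsampled cells in random order, with fictitious votes of mean $\tau_{\xi_j}$. Then $\xi$ is a uniform permutation of the cells, and $(\xi,W)$ is independent of $\sigma$.

Call $\sigma$ *regular* if:

- all blocks have size at most two;
- at most $M$ blocks have size two;
- the first $4M$ and the last $M$ observations form singleton blocks.

The probability of irregularity is at most $N^3/K^2+N^2/(KM)+5MN/K$, which vanishes.

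Put $z=(\xi_j,W_j)_{j\le N-M}$. If $\sigma$ is regular, then $z$ is observed and every block of size two has an index in $(4M,N-M]$. Moreover, $\hat\tau$ and $h$ are then fixed functions of $z$ that do not depend on $\sigma$. For regular $\sigma$, define
$$\hat L(\sigma,z)=\prod_{j:\text{ block }j\text{ has size two}}\frac{1+\hat\tau_{\xi_j}W_j}2 ,$$
and define $L(\sigma,z)$ likewise with $\tau$ in place of $\hat\tau$.

Let $\nu$ be the distribution on regular partitions proportional to $\Pr(\sigma)(K-|\sigma|)$. For each $z$, choose $\varphi(\cdot,z)$ with values in $[0,1]$ to minimize $\sum_\sigma\nu(\sigma)\hat L\varphi$ subject to $\sum_\sigma\nu(\sigma)\varphi=1/2$. Make this choice depend on $z$ only through $\hat L(\cdot,z)$. Set
$$\chi=(1-4\bar\pi)\big(1-2\varphi(\sigma,z)\big)$$
if $\sigma$ is regular, and $\chi=0$ otherwise.

Given $z$ and a regular $\sigma$, the mean of $\Gamma$ is $(K-|\sigma|)/K$ times the average of $\tau_xh_x$ over the cells not listed in $z$. That average does not depend on $\sigma$. The constraint on $\varphi$ therefore yields
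$$\mathbb E(\chi\Gamma)=0\quad\text{in every state.}\tag{8}$$

*Step 3: The rule and its minimaxity.* Form two gates from the third and fourth groups of $M$ observations. Use the signs $2Y_i-1$, ordered by cell and then by index, with $m_0=0$. Let $\gamma$ be their product, and put
$$\psi_0=\chi+\gamma(1-\chi).$$
This lies in $[-1,1]$ because $|\chi|\le1-4\bar\pi$ and $-2\bar\pi\le\gamma\le1$.

Let $\mathcal C$ be the event that two of the last $N-4M$ observations conflict. Set $\psi=1$ on $\mathcal C$ and $\psi=\psi_0$ otherwise. Follow $\delta^*$ in sampled cells, and take $a_x=\psi h_x$ in unsampled cells. The regret of this rule is $R(\delta^*,s)-\mathbb E(\psi\Gamma)/2$, and
$$\psi\Gamma=\chi\Gamma+\gamma(1-\chi)\Gamma+\mathbb I_{\mathcal C}(1-\psi_0)\Gamma .$$

The first term has mean zero by (8).

For the second term, apply the lemma conditionally on all covariates, with $\Xi=(1-\chi)\Gamma$ and $D=v$. The variable $\Xi$ uses no treatments or outcomes from the third and fourth groups. The signs have means $\mu_{0x}+\mu_{1x}-1$, whose squares are at most $1-\tau_x^2$, and their cells are i.i.d. uniform. The bound on $\mathbb E\,\Xi^-$ follows from (7). So the second term has mean at least $-\eta_Mv$.

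For the third term, $\mathcal C$ is independent of $h$ and has probability at most $N^2v/(4K)$. By (7), this term has mean at least $-2(r+N/K)N^2v/(4K)$.

Thus $\mathbb E(\psi\Gamma)\ge-o(1)\,v$ uniformly over states. By (2), the rule is minimax for large $N$.

*Step 4: The limit.* Since $R(\delta^*,s_K)\to\frac12\int|\tau|$ and $\Gamma\to\int|\tau|$, the rule's regret is
$$\mathbb E\Big(\frac{1-\psi}2\Big)\int|\tau|+o(1).$$

If the population is unbalanced, then $\int_0^u(\mu_0+\mu_1-1)\ne0$ for some $u$. The law of large numbers gives $\Pr(\gamma=1)\to1$. Hence $\Pr(\psi=1)\to1$, and regret vanishes.

If the population is balanced, the signs have their reference distribution, so $\gamma\to0$ in probability. Given $z$ and a regular $\sigma$, the probability that $\mathcal C$ fails is $L(\sigma,z)$. The total variation distance between $\nu$ and the distribution of $\sigma$ vanishes. Also $\mathbb E|\hat L-L|\to0$, because $\hat\tau$ is consistent and the number of factors is bounded in probability. Therefore
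$$\mathbb E\Big(\frac{1-\psi}2\Big)=\mathbb E\sum_\sigma\nu(\sigma)\hat L(\sigma,z)\varphi(\sigma,z)+o(1)=\mathbb E\,\beta\big(L(\cdot,z)\big)+o(1),$$
where $\beta$ is computed under $\nu$ with $z$ fixed.

It remains to identify this conditional distribution. Draw $\sigma$ and $\sigma'$ independently from $\nu$. The probability that some index labels a block of size two in both is at most $N(N/K)^2+o(1)$, which vanishes. As in step 1, the pair $(L(\sigma,z),L(\sigma',z))$ therefore converges in distribution to two independent copies of $L_c$.

For every continuous $\phi$ on $[0,1]$, it follows that $\sum_\sigma\nu(\sigma)\phi(L(\sigma,z))$ has limiting mean $\mathbb E\phi(L_c)$ and vanishing variance. So the conditional distribution of $L(\cdot,z)$ converges weakly, in probability, to that of $L_c$. Since $\beta$ is bounded and continuous, $\mathbb E\,\beta(L(\cdot,z))\to\beta(L_c)$. This completes the proof.
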